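\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fav}{\mathrm{top}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\F}{\mathcal{F}}

\title{\bf Polylogarithmic Egalitarian Distortion for Matching\\
in Euclidean Spaces of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents and at least $n$ items lie at unknown points of $\R^d$,
and that each agent reports only a ranking of the items by distance. We prove
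that, for every fixed $d$, a deterministic algorithm can match the agents to
items so that the largest distance is within a factor $(\log n)^{O_d(1)}$ of
optimal. The best published bound for $d\ge2$ was $O(n^{\log_2 3})$. The result
is information-theoretic: our algorithm uses polynomial space, but not
polynomial time. The proof rests on a rigidity theorem, which says that distance
comparisons along a path in $\R^d$ control its small scales in terms of its
diameter, up to a polylogarithmic factor. Two lower bounds, valid even for
randomized algorithms with rankings from both sides, mark the limits of the
result. In doubling metrics, the egalitarian distortion is $\Omega(n^{1/4})$.
For the sum of the $k$ largest distances, the distortion is
$\Omega(\sqrt{\min\{k,n/k\}})$ already in the Euclidean plane, although it is
constant on the line.
\end{abstract}

\section{Introduction}

When students are assigned to schools or clients to facilities, the cost of an
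assignment is often a distance, either physical or in a space of a few
attributes. The algorithm that makes the assignment usually sees only rankings.
Its \emph{distortion} is the worst-case ratio between the cost of its output and
the cost achievable with knowledge of the distances \citep{PR06,ABEPS18,AFSV21}.

For matching in a metric space, this question was introduced by \citet{CFFHT24}.
For the \emph{utilitarian} cost (the total distance), \citet{ACR23} proved a
lower bound of $\Omega(\log n)$, and \citet{CHHHR26} recently obtained a
randomized upper bound of $O(n^{\log_4 3})$. For the \emph{egalitarian} cost
(the largest distance), \citet{HR25} proved an upper bound of $O(n^{\log_2 3})$
and a deterministic lower bound of $7$.

The line is much better understood. \citet{FGLRV25} considered the
\emph{$k$-centrum} cost, which adds up the $k$ largest distances and so includes
both objectives. They achieved the optimal distortion of $3$ for all $k$ at
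once, and distortion $1$ when the items also rank the agents. Their algorithms
recover the left-to-right order of the points, which has no analogue in higher
dimensions. They proposed the Euclidean plane as a next case to study. How much
of the advantage of the line survives in $\R^d$?

\subsection{Our Contribution}

For the egalitarian cost, we show that it survives up to a polylogarithmic
factor in every fixed dimension.

\begin{inftheorem}
For every fixed $d$, there is a deterministic ordinal algorithm for one-sided
matching in Euclidean space $\R^d$ whose egalitarian distortion is
$(\log n)^{O_d(1)}$. The algorithm runs in polynomial space.
\end{inftheorem}

The algorithm knows neither the agents' nor the items' locations, and we make no
assumption on how they are spread. There may be more items than agents, and
items may coincide, so facilities with capacities are covered as well. The
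exponent we obtain grows very quickly with $d$, and we do not know whether the
dependence on $n$ is necessary.

Results in fixed dimension often use only packing bounds, and then extend to
doubling metrics. This one does not extend.

\begin{inftheorem}
In metrics with doubling constant at most $15$, every ordinal algorithm has
egalitarian distortion $\Omega(n^{1/4})$, even if it is randomized and receives
rankings from both sides.
\end{inftheorem}

Finally, the guarantees on the line hold for every $k$, and this feature is lost
as soon as we leave the line.

\begin{inftheorem}
In the Euclidean plane, every ordinal algorithm has $k$-centrum distortion
$\Omega(\sqrt{\min\{k,n/k\}})$, even if it is randomized and receives rankings
from both sides.
\end{inftheorem}

Our algorithm has $k$-centrum distortion at most $k(\log n)^{O_d(1)}$. Hence,
for fixed $d\geq2$ and $k\le\sqrt n$, polylogarithmic distortion is achievable
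if and only if $k$ is polylogarithmic.

The main difficulty behind the upper bound is the following. A long edge in a
matching can sometimes be avoided by shifting many agents along a path of short
edges. An algorithm must then trust that this path has no long step in
\emph{any} embedding that explains the rankings. In a doubling metric, the steps
can grow so gradually that no ranking reveals it. We prove that in $\R^d$ such
hidden growth is at most polylogarithmic (Theorem~\ref{thm:rigid}). The argument
works like a vernier scale. Two nearby agents interleave two distant pieces of
the path slightly differently. By alternating between their rankings, we add up
this small offset many times, and so compare the distance between the two agents
with a much larger distance. This requires the two scales to point in roughly
the same direction, and in fixed dimension there are only boundedly many
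directions.

\subsection{Further Related Work}

If the locations of the items are known, distortion $3$ is achievable in every
metric \citep{AZ21}. \citet{HRi26} extended the result on the line to algorithms
with predictions. Our algorithm follows the standard idea of choosing the
outcome with the best worst case for the given profile (see, e.g.,
\citealp{BCHLPS15}); the work lies in its analysis. That analysis follows an
alternating path, as in the permutation graph of \citet{FGLRV25}.

The literature on ordinal embedding shows that distance comparisons determine a
point set up to a similarity as it becomes dense in a domain
\citep{KvL14,AC17,ABK23}. Our point sets are arbitrary paths, which need not
fill any domain, and we need relative error at the scale of a single step.
Lemmas~\ref{lem:growth} and~\ref{lem:decay} are discrete versions of classical
facts about weakly quasisymmetric maps \citep{TV80,Hei01}. On their own, those
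facts give only polynomial bounds.

\section{Preliminaries}

An instance has a set $A$ of $n\ge2$ agents and a finite set $G$ of at least $n$
items. Each agent $a$ has a strict ranking $\succ_a$ of $G$, whose first item is
$\fav(a)$. An \emph{embedding} is a map $f:A\cup G\to\R^d$, and we write
$f(x,y)=\|f(x)-f(y)\|_2$. Locations may coincide. The embedding is
\emph{consistent} with the rankings if $g\succ_a g'$ implies
$f(a,g)\le f(a,g')$.

A \emph{matching} is an injection $M:A\to G$. Its $k$-centrum cost $\SC_k(M|f)$
is the sum of the $k$ largest values of $f(a,M(a))$, and $\OPT_k(f)$ is the
minimum of this cost over all matchings. The egalitarian cost is $\SC_1$. An
ordinal algorithm has \emph{distortion} at most $\alpha$ if its output $M$
satisfies $\mathbb E[\SC_k(M|f)]\le\alpha\cdot\OPT_k(f)$ for all rankings and
all consistent embeddings $f$. The definitions for other metrics are the same.
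In the \emph{two-sided} problem, each item also ranks the agents by distance.
Our lower bounds use exactly $n$ items.

Constants in the upper bound depend only on $d$. The same holds for the
thresholds implicit in ``sufficiently large''. We use the usual \emph{packing
bound}: a ball of radius $R$ in $\R^d$ contains at most $(1+2R/r)^d$ points with
pairwise distances at least $r$. Consequently, a subset of this ball can be
partitioned into at most $(1+4R/r)^d$ cells of diameter at most $r$.

\subsection{Compatible maps}

Call a consistent embedding \emph{normalized} if $\OPT_1(f)\le1$. In such an
embedding, $f(a,\fav(a))\le1$ for every agent $a$. Call two maps $f,p:X\to\R^d$
\emph{compatible} if, for all $x,y,z\in X$,
\begin{equation}\label{eq:comp}
f(x,y)+2<f(x,z)\quad\Longrightarrow\quad p(x,y)\le p(x,z)+2.
\end{equation}
This condition is symmetric in $f$ and $p$. It is preserved when either map is
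divided by a number that is at least $1$.

\begin{lemma}\label{lem:comp}
Any two normalized embeddings are compatible on $A$.
\end{lemma}
\begin{proof}
If $f(x,y)+2<f(x,z)$, then $f(x,\fav(y))<f(x,\fav(z))$, so
$\fav(y)\succ_x\fav(z)$. Hence
$p(x,y)\le p(x,\fav(y))+1\le p(x,\fav(z))+1\le p(x,z)+2$.
\end{proof}

A \emph{path} is a finite sequence of distinct elements of $X$, and a
\emph{subpath} is a contiguous subsequence. Its \emph{$f$-steps} are the
$f$-distances between consecutive elements, and $\diam_f$ denotes diameter under
$f$. A path is \emph{fine} if its $f$-steps are at most $1$. We use two facts
about a fine path $Q$ without further comment.
\begin{itemize}
\item For any $x\in X$, the function $f(x,\cdot)$ takes a value on $Q$ in every
closed unit interval lying between its minimum and its maximum on $Q$.
\item If $S$ is a subpath and $\diam_f(S)\le t\le\diam_f(Q)$, then $S$ extends to
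a subpath of $Q$ with $f$-diameter in $(t-1,t]$.
\end{itemize}

\subsection{Structural properties}

We begin with a chaining argument that will be used twice.

\begin{lemma}\label{lem:chain}
Let a path $x_0,\dots,x_\ell$ be partitioned into at most $J$ cells. Let $b\ge0$,
and let $\varphi\ge0$ satisfy $\varphi(x')\le2\varphi(x)+b$ whenever $x'$
immediately follows $x$ or lies in the same cell as $x$. If $\varphi(x_0)=0$,
then $\varphi(x_i)\le4^Jb$ for all $i$.
\end{lemma}
\begin{proof}
By truncating the path, assume that $i=\ell$. Start at $x_0$, jump to the last
element of the current cell, take one step forward, and repeat. No cell is
entered twice, so we reach $x_\ell$ in at most $2J$ moves. Each move at most
doubles $\varphi+b$.
\end{proof}

In the rest of this section, $f$ and $p$ are compatible. The next two lemmas say
that relatively long distances stay long, and relatively short ones stay short.

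\begin{lemma}\label{lem:growth}
For every $c\in(0,1]$ there is a constant $C(c)$ with the following property. If
$Q$ is fine, $T=\diam_f(Q)$, and $y,z\in Q$ satisfy $f(y,z)\ge cT\ge12$, then
$\diam_p(Q)\le C(c)\,(p(y,z)+2)$.
\end{lemma}
\begin{proof}
Partition $Q$ into $J\le(1+16/c)^d$ cells of $f$-diameter at most $cT/4$. If $x$
and $x'$ are consecutive or share a cell, then
\[
f(x,x')+2<cT/2\le\max\{f(x,y),f(x,z)\}.
\]
By \eqref{eq:comp}, $p(x,x')\le p(x,y)+p(y,z)+2$. Apply Lemma~\ref{lem:chain}
with $\varphi=p(\cdot,y)$ and $b=p(y,z)+2$, going from $y$ in each direction
along $Q$. This gives $\diam_p(Q)\le2\cdot4^Jb$.
\end{proof}

Fix the constants $B=30^{5^d}$ and $\theta=B^{-5}/2$.

\begin{lemma}\label{lem:decay}
Let $r\ge2$, let $q\ge1$ be an integer, and let $f(x,z)\ge B^qr$. Suppose that
for every $t\in[r,B^qr/30]$ some $y\in X$ has $t<f(x,y)\le10t$. Then some
$y\in X$ satisfies
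\[
f(x,y)>r\qquad\text{and}\qquad p(x,y)\le2^{-q}p(x,z)+10.
\]
\end{lemma}
\begin{proof}
Let $J=5^d$ and $y_0=z$. For $1\le i\le qJ$, put $t_i=30^{qJ-i}r$ and choose
$y_i$ with $t_i<f(x,y_i)\le10t_i$. For $i<j$ we have $f(x,y_i)\ge3f(x,y_j)$ and
$f(x,y_j)>2$. Thus both $f(x,y_i)$ and $f(y_j,y_i)$ exceed $f(x,y_j)+2$, and
\eqref{eq:comp} gives
\begin{equation}\label{eq:decay}
p(x,y_j)\le p(x,y_i)+2\qquad\text{and}\qquad p(x,y_j)\le p(y_i,y_j)+2.
\end{equation}
The points $y_0,\dots,y_J$ are therefore within $p$-distance $R=p(x,y_0)+2$ of
$x$. By the packing bound, $p(y_i,y_j)<R/2$ for some $i<j\le J$. Both
inequalities in \eqref{eq:decay} together yield
\[
p(x,y_J)\le R/2+4=p(x,y_0)/2+5.
\]
Repeat this with $y_J,\dots,y_{2J}$, and so on. The point $y=y_{qJ}$ is as
required.
\end{proof}

\begin{corollary}\label{cor:decay}
Let $x,x',z$ lie on a fine path. If $\theta f(x,z)\ge2$ and
$f(x,x')\le\theta f(x,z)$, then $p(x,x')\le p(x,z)/32+12$.
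\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:decay} with $q=5$ and $r=2\theta f(x,z)$. The intermediate
points exist because the path is fine. The resulting point $y$ has
$f(x,y)>f(x,x')+2$, so $p(x,x')\le p(x,y)+2$.
\end{proof}

\section{Egalitarian cost: Achieving polylogarithmic distortion}

We first show that packing bounds alone cannot give small distortion. We then
present the algorithm for $\R^d$ and its analysis.

\subsection{Distortion lower bound for doubling metrics}

A metric has \emph{doubling constant} at most $K$ if every ball is covered by
$K$ balls of half its radius.

\begin{theorem}\label{thm:doubling}
On metrics with doubling constant at most $15$, every randomized ordinal
algorithm for two-sided matching has egalitarian distortion $\Omega(n^{1/4})$.
\end{theorem}
\begin{proof}
Assume $n>16$. Let $N$ be the largest multiple of $16$ below $n$, and let
$\delta$ be the distance on the cycle $\mathbb Z_N$. For
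$w:\mathbb Z_N\to\R_{\ge0}$ with $|w(x)-w(y)|\le\delta(x,y)/2$, define
\[
\Phi(x,y)=\max\{\delta(x,y)^2,\;w(x)+w(y)\},\qquad
\mu(x,y)=\big(\delta(x,y)^2\,\Phi(x,y)\big)^{1/4}.
\]
Suppose that $1\le b=\delta(x,y)<a=\delta(x,z)$. Then $|w(y)-w(z)|<a^2-b^2$, and
both $\Phi(x,y)$ and $\Phi(x,z)$ are at least $b^2$. Hence
\[
\Phi(x,z)\le\Phi(x,y)+a^2-b^2\le\tfrac{a^2}{b^2}\Phi(x,y),\qquad
\Phi(x,y)<\Phi(x,z)+a^2-b^2\le\tfrac{a^2}{b^2}\Phi(x,z),
\]
which gives
\begin{equation}\label{eq:mono}
\tfrac ba\,\mu(x,z)\le\mu(x,y)<\mu(x,z).
\end{equation}

\emph{The function $\mu$ is a metric.} Take distinct $x,y,z$. By exchanging $x$
and $z$, assume that $a=\delta(x,y)\ge b=\delta(y,z)$, and that
$\mu(y,z)\ge\mu(x,y)$ if $a=b$. Then $\mu(y,z)\ge\frac ba\mu(x,y)$, so it
suffices to show that $\mu(x,z)\le(1+\frac ba)\mu(x,y)$. If $\delta(x,z)\ne a$,
this follows from \eqref{eq:mono}. If $\delta(x,z)=a$, it follows from
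$\Phi(x,z)\le\Phi(x,y)+b/2\le(1+\frac ba)\Phi(x,y)$.

\emph{The metric $\mu$ is doubling.} Consider a ball of radius $R$ around $x$
with more than one point. Let $z$ be a point of the ball that maximizes
$a=\delta(x,z)$. The ball lies in the arc $\{y:\delta(x,y)\le a\}$. If $y,y'$ are
in this arc and $\delta(y,y')\le a/8$, then
$\Phi(y,y')\le\Phi(x,z)+3a/2\le4\Phi(x,z)$, and so $\mu(y,y')\le R/2$. Since
$2a+1\le15(2\lfloor a/8\rfloor+1)$, fifteen balls of radius $R/2$ cover the arc.

\emph{The instance.} Put one agent and one item at each site. Add an agent at
$0$, an item at $N/2$, and $n-N-1$ further agent--item pairs at $0$. Let
$o_1=N/4$ and $o_2=3N/4$, and let $\mu_i$ be the metric defined by
\[
w_i(x)=\max\{0,\;N/16-\delta(x,o_i)/2\}.
\]
If $\mu_i(x,\cdot)\ne\delta(x,\cdot)$, then $\delta(x,o_i)<N/8+\sqrt{N/8}<N/4$.
So at each site $x$, one of the two functions $\mu_i(x,\cdot)$ equals
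$\delta(x,\cdot)$. Let the agents and items at $x$ rank according to the other
one. By \eqref{eq:mono}, these rankings are consistent with both metrics. The
optimal cost under $\mu_i$ is at most $1$, because we can shift agents by one
site along the half of the cycle that avoids $o_i$.

The arc $U=\{x:\delta(x,0)<N/4\}$ holds more agents than items. Thus every
matching joins some site $x\in U$ to some site $y\notin U$. If
$\delta(x,y)\ge N/16$, this pair costs at least $N/16$ in both metrics.
Otherwise $x$ and $y$ are within $N/16$ of the same $o_i$, and
$\mu_i(x,y)\ge(N/16)^{1/4}$. The costs of any matching in the two metrics
therefore sum to at least $(N/16)^{1/4}$. In one of them, the algorithm's
expected cost is at least half of this.
\end{proof}

\subsection{The matching algorithm}

Given the rankings and $d$, the algorithm \textsc{SafeMatch} tries
$\alpha=1,2,\dots$ in turn. It returns the first matching it finds whose
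egalitarian cost is at most $\alpha$ in every normalized embedding into $\R^d$.

For fixed matchings $M$ and $M^*$, consider the statement that some consistent
embedding has $\SC_1(M^*|f)\le1$ and $\SC_1(M|f)>\alpha$. This is an existential
sentence over the reals, so it can be decided in polynomial space
\citep{Can88}. By enumerating $M$ and $M^*$, we can run each round in polynomial
space.

\begin{theorem}\label{thm:main}
For every $d$ there is a constant $C_d$ such that \textsc{SafeMatch} has
egalitarian distortion at most $C_d(\log_2 n)^{C_d}$ for one-sided matching in
$\R^d$.
\end{theorem}

Since $\SC_k\le k\cdot\SC_1$ and $\OPT_1\le\OPT_k$, we also get the following.

\begin{corollary}\label{cor:k}
In $\R^d$, \textsc{SafeMatch} has $k$-centrum distortion at most
$k\,C_d(\log_2 n)^{C_d}$ for every $k$.
\end{corollary}

\subsection{Analysis of \textsc{SafeMatch}}

The geometric input is the following theorem, which we prove in
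Section~\ref{sec:rigid}.

\begin{theorem}[Rigidity of paths]\label{thm:rigid}
There is a constant $C\ge1$ such that the following holds with
$\Lambda=C(\log_2 n)^C$. Let $f$ and $p$ be compatible maps into $\R^d$, and let
$m\ge1$. Let $Q$ be a path of at most $n$ points with $f$-steps at most $m$ and
$\diam_f(Q)>0$. Then every subpath $S$ with $\diam_f(S)\le m$ satisfies
\[
\diam_p(S)\le\Lambda\left(1+m\cdot\frac{\diam_p(Q)}{\diam_f(Q)}\right).
\]
\end{theorem}

If the algorithm stops in round $\alpha$, rescaling shows that its output has
cost at most $\alpha\cdot\OPT_1(f)$ in every consistent embedding $f$. This
includes the case $\OPT_1(f)=0$, where every multiple of $f$ is normalized. So it
suffices to show that it stops by round $\alpha_0$, where $\alpha_0\ge200$ is a
polylogarithmic integer specified at the end of the proof.

Suppose that it does not. For each matching, choose a normalized embedding in
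which it costs more than $\alpha_0$. Let $\F$ be this finite family, and put
\[
W(a,g)=\max_{p\in\F}p(a,g).
\]
Note that $g\succ_ag'$ implies $W(a,g)\le W(a,g')$.

\paragraph{An extremal matching.}
Choose a matching $M$ that minimizes $\lambda=\max_aW(a,M(a))$, so that
$\lambda>\alpha_0$. Call an agent $a$ \emph{critical} if $W(a,M(a))=\lambda$.
Among the minimizers, choose $M$ to minimize the sum, over the critical agents,
of the position of $M(a)$ in $\succ_a$, where positions start at $1$. An item $g$
is an \emph{upgrade} for $a$ if $g\succ_aM(a)$ or $W(a,g)<\lambda$.

\begin{observation}\label{obs:extremal}
There is no matching in which some critical agent receives an upgrade and every
other agent either keeps its item or receives an upgrade.
\end{observation}
\begin{proof}
In such a matching no $W$-cost exceeds $\lambda$, and no new agent has $W$-cost
$\lambda$. Every agent that stays at cost $\lambda$ has a weakly better item.
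Moreover, some critical agent either drops below $\lambda$ or has a strictly
better item. This contradicts the choice of $M$.
\end{proof}

Fix a critical agent $a_0$, an embedding $f\in\F$ with $f(a_0,M(a_0))=\lambda$,
and a matching $M^*$ with $\SC_1(M^*|f)\le1$. As long as $M$ assigns the item
$M^*(a_i)$ to an agent other than $a_0$, call that agent $a_{i+1}$. This defines
a path $Q=(a_0,\dots,a_\ell)$, where $M^*(a_\ell)$ either equals $M(a_0)$ or is
unused by $M$. We have
\begin{equation}\label{eq:Q}
f(a_i,a_{i+1})\le\lambda+1\qquad\text{and}\qquad f(a_0,a_\ell)\ge\lambda-1.
\end{equation}
The first bound holds because $M^*(a_i)=M(a_{i+1})$. If the second failed, then
$f(a_0,M^*(a_\ell))<\lambda$. The item $M^*(a_\ell)$ would then be an unused
upgrade for $a_0$, contrary to Observation~\ref{obs:extremal}.

\paragraph{No embedding stretches the path by much.}
We control the beginning of $Q$ directly, and then use rigidity to control the
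rest. For $j\ge0$, let $I_j$ be the initial subpath of $Q$ that ends at the first
agent whose $f$-distance from $a_0$ exceeds $2^j\lambda$. If there is no such
agent, let $I_j=Q$.

\begin{lemma}\label{lem:start}
There is a constant $C_0\geq 1$ such that $p(a_0,a)\le C_0^{j+1}\lambda$ for all
$p\in\F$, $j\ge0$ and $a\in I_j$.
\end{lemma}
\begin{proof}
Let $\varphi=p(a_0,\cdot)$, let $R_j$ be its maximum on $I_j$, and put
$t=2^j\lambda$. We use induction on $j$. If $j\ge1$ and $I_{j-1}=Q$, there is
nothing to prove. Otherwise, there are two items at $f$-distance at least $t/3$
from each other, both within $p$-distance $b_j$ of $a_0$, where $b_j\ge\lambda$ is
as follows.
\begin{itemize}
\item For $j=0$, take $\fav(a_0)$ and $M(a_0)$, with $b_0=\lambda$.
\item For $j\ge1$, take the favorite items of the two endpoints of $I_{j-1}$,
with $b_j=\max\{\lambda,R_{j-1}+1\}$.
\end{itemize}
Every agent $a$ is at $f$-distance at least $t/6$ from one of these two items,
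and prefers every closer item to that one. Thus, for every item $g$,
\begin{equation}\label{eq:ref}
f(a,g)<t/6\quad\Longrightarrow\quad p(a,g)\le\varphi(a)+b_j.
\end{equation}
If $f(a,a')\le t/12$, apply \eqref{eq:ref} to $g=\fav(a')$. If $a'$ immediately
follows $a$ on $Q$, apply it to $g=M^*(a)=M(a')$. In both cases
$p(a',g)\le\lambda$, and so $\varphi(a')\le2\varphi(a)+2b_j$.

The path $I_j$ lies within $f$-distance $3t$ of $a_0$. It therefore splits into
at most $J=145^d$ cells of $f$-diameter at most $t/12$. Lemma~\ref{lem:chain}
gives $R_j\le2\cdot4^Jb_j$, and the claim follows with $C_0=4^{J+1}$.
\end{proof}

Let $j_0=\lceil\log_2(4\Lambda^2)\rceil$ and
$\Lambda_1=\max\{3\Lambda,\,2C_0^{j_0+1}\}$. Then $\Lambda_1$ is polylogarithmic
in $n$.

\begin{lemma}\label{lem:uniform}
For every $p\in\F$, every subpath $S$ of $Q$ with $\diam_f(S)\le2\lambda$ has
$\diam_p(S)\le\Lambda_1\lambda$.
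\end{lemma}
\begin{proof}
Let $\Gamma$ be the largest $p$-diameter of such a subpath; we may assume
$\Gamma\ge\lambda$. Let $\rho=\diam_p(Q)/\diam_f(Q)$. By Lemma~\ref{lem:comp}
and \eqref{eq:Q}, Theorem~\ref{thm:rigid} applies with $m=2\lambda$ and gives
$\Gamma\le\Lambda(1+2\lambda\rho)$. If $\rho\le1$, we are done.

Otherwise $\Gamma\le3\Lambda\lambda\rho$. The $p$-steps of $Q$ are at most
$\Gamma$, so we can apply Theorem~\ref{thm:rigid} again, with $f$ and $p$
exchanged and $m=\Gamma$. It shows that every subpath of $p$-diameter at most
$\Gamma$ has $f$-diameter at most $\Lambda(1+\Gamma/\rho)\le4\Lambda^2\lambda$.
Now either $I_{j_0}=Q$, or $\diam_f(I_{j_0})>4\Lambda^2\lambda$. In both cases
$\Gamma\le\diam_p(I_{j_0})$, which is at most $2C_0^{j_0+1}\lambda$ by
Lemma~\ref{lem:start}.
\end{proof}

\paragraph{Improving the matching.}
We would like to give each agent on $Q$ its item in $M^*$. This is an upgrade
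for an agent that has neighbors at all scales. The other agents lie in isolated
groups, which we can bypass.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=\lceil\log_2(2\Lambda_1)\rceil$ and $\alpha_0=8B^q$. This is
polylogarithmic in $n$, and it depends only on $n$ and $d$.

Suppose that $a\in Q$ and $t\in[2,\lambda/100]$ are such that no $y\in Q$ has
$t<f(a,y)\le10t$. We then call $\{y\in Q:f(a,y)\le t\}$ an \emph{island} with
center $a$ and radius $t$. If two islands with radii $t\ge t'$ intersect, the
second lies within $3t$ of the center of the first, and so is contained in the
first. Hence the maximal islands are disjoint.

Cut $Q$ into \emph{blocks}. A block is either a maximal run of consecutive agents
in one maximal island, or a single agent that is in no island. For each block
$a_i,\dots,a_j$, give the item $M^*(a_j)$ to its first agent $a_i$. All other
agents keep their items. This is a matching: the first agent of each block takes
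the item released by the first agent of the next block, and the last block takes
$M(a_0)$ or an unused item. We check that the first agent of every block receives
an upgrade.

\medskip\noindent
\textbf{Case 1 [the block lies in a maximal island of radius $t$].}
Here $f(a_i,M^*(a_j))\le2t+1$. If $i=0$, then $f(a_i,M(a_i))=\lambda\ge100t$. If
$i>0$, then $a_{i-1}$ is outside the island and within $f$-distance $1$ of
$M(a_i)$, so $f(a_i,M(a_i))>9t-1$. In both cases the new item is strictly closer
under $f$, so $a_i$ prefers it.

\medskip\noindent
\textbf{Case 2 [the block is an agent $a$ in no island].}
By \eqref{eq:Q}, one end of $Q$ is at $f$-distance at least $\lambda/4$ from $a$.
Walk from $a$ towards that end, and stop at the first agent $z$ with
$f(a,z)\ge\lambda/4$. The subpath traversed has $f$-diameter at most $2\lambda$.

Fix $p\in\F$. Lemma~\ref{lem:uniform} gives $p(a,z)\le\Lambda_1\lambda$. Since
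$a$ is not the center of an island and $2B^q\le\lambda/4$, Lemma~\ref{lem:decay}
applies with $r=2$. It yields an agent $y$ with $f(a,y)>2$ and
\[
p(a,y)\le2^{-q}\Lambda_1\lambda+10\le\lambda/2+10.
\]
Now $f(a,\fav(y))>1\ge f(a,M^*(a))$, so $a$ prefers $M^*(a)$ to $\fav(y)$.
Therefore $p(a,M^*(a))\le\lambda/2+11<\lambda$. As this holds for every
$p\in\F$, we have $W(a,M^*(a))<\lambda$.

\medskip
The critical agent $a_0$ is the first agent of its block. This contradicts
Observation~\ref{obs:extremal}, so the algorithm stops by round $\alpha_0$.
\end{proof}

\section{Rigidity: Proof of Theorem~\ref{thm:rigid}}\label{sec:rigid}

Throughout this section, $f$ and $p$ are compatible. Partition the unit sphere of
$\R^d$ into a constant number $K$ of \emph{classes}, each of diameter at most
$1/10$. The class of a nonzero vector is the class of its direction.

The proof has three steps. We first find two separated pieces of the path that
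cover a common range of distances from a third point. We call these pieces
\emph{rulers}. We then use rulers to find, at every sufficiently large scale,
\emph{one} pair that $p$ does not stretch. Finally, we transfer the bound from
that pair to \emph{all} pairs at a comparable scale.

\subsection{Finding two rulers}

\begin{lemma}\label{lem:rulers}
There is a constant $c\in(0,1)$ with the following property. If $Q$ is fine and
$T=\diam_f(Q)$ is sufficiently large, then there are $x,y,z\in Q$, subpaths $Y$
and $Z$ of $Q$, and a number $r$ such that:
\begin{itemize}
\item[(a)] $f(y,z)\ge cT$;
\item[(b)] $Y$ and $Z$ lie within $f$-distance $\theta f(y,z)$ of $y$ and $z$,
respectively;
\item[(c)] each of $Y$ and $Z$ contains a point at $f$-distance at most $r$ from
$x$, and a point at $f$-distance at least $r+cT$ from $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Only $f$ is involved, so we identify points with their images under $f$. For each
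subpath $S$, fix a pair $(y_S,z_S)$ that attains its diameter. The class of $S$
is the class of $z_S-y_S$.

Build a complete binary tree of depth $K$ with root $Q$. The children of a node
$S$ of diameter $t$ are two subpaths of $S$ with diameters in
$(\theta t-1,\theta t]$, one containing $y_S$ and the other containing $z_S$. As
$T$ is large, every node has diameter at least $(\theta/2)^KT$. Put
$c=(\theta/2)^K/4$.

Some internal node $S$ has its own class represented in the subtrees of both of
its children. Otherwise we could descend from the root, always into a subtree
that avoids the class of the current node, and meet $K+1$ different classes. Let
$y=y_S$ and $z=z_S$. Let $Y$ and $Z$ be nodes with the class of $S$ in the
subtrees at $y$ and at $z$, respectively. Then (a) and (b) hold.

For (c), put $t=\|z-y\|$ and $e=(z-y)/t$. Along $S$, the function
$f(\cdot,z_Y)-f(\cdot,y_Z)$ changes sign, and it changes by at most $2$ per step.
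So there is $x\in S$ with $|f(x,z_Y)-f(x,y_Z)|\le2$. Let $r$ be the larger of
these two distances. We have $|f(x,z)-f(x,y)|\le2\theta t+2\le3\theta t$, and all
distances in $S$ are at most $t$. Hence
\[
2t\,\langle z-x,e\rangle=t^2+f(x,z)^2-f(x,y)^2\ge(1-6\theta)t^2.
\]
It follows that $\langle y_Z-x,e\rangle\ge(1/2-4\theta)t\ge0.4t$. The unit
vector $\nu$ from $x$ towards $y_Z$ therefore satisfies
$\langle\nu,e\rangle\ge0.4$. Since $z_Z-y_Z$ is in the class of $e$,
\[
f(x,z_Z)\ge f(x,y_Z)+\langle z_Z-y_Z,\nu\rangle
\ge r-2+0.3\,\diam_f(Z)\ge r-2+1.2cT\ge r+cT.
\]
The same argument with $-e$ gives $f(x,y_Y)\ge r+cT$. This proves (c).
\end{proof}

\subsection{One unstretched pair at every scale}

The loss in the next lemma is a constant, however far apart the scales $s$ and
$T$ are.

\begin{lemma}\label{lem:pair}
There is a constant $C_1$ with the following property. Let $Q$ be fine, with
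$\diam_f(Q)=T$ and $\diam_p(Q)\le LT$ for some $L\ge1$. If $s\le T$ is
sufficiently large, then there are $u,v\in Q$ with $f(u,v)\ge s$ and
$p(u,v)\le C_1Ls$.
\end{lemma}
\begin{proof}
Let $\kappa=c/40$. We build nested subpaths
$Q=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_\ell$, and write
$T_i=\diam_f(Q_i)$ and $P_i=\diam_p(Q_i)$. Given $Q_i$, let
$x_i,y_i,z_i,Y_i,Z_i,r_i$ be as in Lemma~\ref{lem:rulers}. If $\kappa T_i-1<s$,
stop. Otherwise let $Q_{i+1}$ be a subpath of $Q_i$ that contains $x_i$ and has
$T_{i+1}\in(\kappa T_i-1,\kappa T_i]$. Then
\[
T_{i+1}\ge\kappa T_i/2\qquad\text{and}\qquad s\le T_\ell\le2s/\kappa.
\]
It suffices to show that $P_\ell=O(Ls)$, since we can then take a pair attaining
$T_\ell$. We may therefore assume that $P_\ell>s$, and hence that $P_i>s$ for all
$i$.

Let $w_i=p(z_i)-p(y_i)$. As $s$ is large, Lemma~\ref{lem:growth} gives
$\|w_i\|\ge\gamma P_i$ for a constant $\gamma\in(0,1)$. In particular $\|w_i\|$
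is large. By Corollary~\ref{cor:decay}, $Y_i$ and $Z_i$ then lie within
$p$-distance $\|w_i\|/10$ of $y_i$ and $z_i$, respectively. Thus
\begin{equation}\label{eq:dir}
\|p(\zeta)-p(\eta)-w_i\|\le\|w_i\|/5
\qquad\text{for all }\eta\in Y_i,\ \zeta\in Z_i.
\end{equation}

\medskip\noindent
\textbf{Comparing two scales with the same direction.}
We claim that if $i<j$ and $w_i,w_j$ are in the same class, then
\begin{equation}\label{eq:vernier}
\frac{P_j}{T_j}\le\frac{16}{c\gamma^2}\cdot\frac{P_i}{T_i}.
\end{equation}
Put $u=z_j$ and $v=y_j$. Then $f(u,v)\le T_j\le\kappa T_i$ and
$f(u,x_i)\le\kappa T_i$. Let $\tau_0=r_i+\kappa T_i$. By
Lemma~\ref{lem:rulers}(c), on each of $Y_i$ and $Z_i$ the function $f(u,\cdot)$
has minimum at most $\tau_0$ and maximum at least $\tau_0+cT_i/2$. Let
\[
N=\Big\lfloor\frac{cT_i}{8T_j}\Big\rfloor\ge\frac{cT_i}{16T_j},
\qquad \tau_h=\tau_0+3hT_j\quad(0\le h\le N).
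\]
Since $\tau_N+5\le\tau_0+cT_i/2$, we can choose $\eta_h\in Y_i$ and
$\zeta_h\in Z_i$ with
\[
f(u,\eta_h)\in[\tau_h,\tau_h+1],\qquad f(u,\zeta_h)\in[\tau_h+4,\tau_h+5].
\]
For $h<N$, these points satisfy $f(u,\eta_h)+2<f(u,\zeta_h)$ and
\[
f(v,\zeta_h)+2\le\tau_h+T_j+7<\tau_h+2T_j\le f(v,\eta_{h+1}).
\]
Apply \eqref{eq:comp} to both comparisons. All $p$-distances involved are at most
$P_i$, so
\begin{equation}\label{eq:squares}
p(u,\eta_h)^2\le p(u,\zeta_h)^2+4P_i,\qquad
p(v,\zeta_h)^2\le p(v,\eta_{h+1})^2+4P_i.
\end{equation}
Because $p$ is Euclidean, all $\eta\in Y_i$ and $\zeta\in Z_i$ satisfy
\[
\big(p(u,\eta)^2-p(v,\eta)^2\big)-\big(p(u,\zeta)^2-p(v,\zeta)^2\big)
=2\langle w_j,\,p(\zeta)-p(\eta)\rangle\ge1.4\,\|w_i\|\|w_j\|.
\]
The inequality uses \eqref{eq:dir} and
$\langle w_i,w_j\rangle\ge0.9\|w_i\|\|w_j\|$. Take $\eta=\eta_{h+1}$ and
$\zeta=\zeta_h$, and combine with \eqref{eq:squares}. As $P_j>s$ is large,
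\[
p(u,\eta_{h+1})^2-p(u,\eta_h)^2\ge1.4\gamma^2P_iP_j-8P_i\ge\gamma^2P_iP_j.
\]
Summing over $h<N$ gives $P_i^2\ge N\gamma^2P_iP_j$, which implies
\eqref{eq:vernier}.

\medskip\noindent
\textbf{Passing through all scales.}
Start at index $0$. Jump to the last index whose vector is in the class of the
current one. If that index is not $\ell$, advance by one and repeat. No class is
used twice, so there are at most $K$ jumps and $K$ advances. By
\eqref{eq:vernier}, a jump multiplies $P_i/T_i$ by at most $16/(c\gamma^2)$. An
advance multiplies it by at most $2/\kappa$, since $P_{i+1}\le P_i$. Hence
$P_\ell/T_\ell=O(L)$, and so $P_\ell=O(Ls)$.
\end{proof}

\subsection{From one pair to all pairs}

We can move a pair along the path by repeatedly pivoting on one of its ends. Each
move costs an additive constant, so this works when the pair is long compared
with the number of moves.

\begin{lemma}\label{lem:hop}
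Let $Q$ be fine with $\diam_f(Q)=T$, and let $0<s\le T$ satisfy
$(5T/s)^d\le s/6$. Let $u,v\in Q$ have $f(u,v)\ge s$. Then all $x,y\in Q$ with
$f(x,y)\le s/8$ satisfy $p(x,y)\le2p(u,v)+s$.
\end{lemma}
\begin{proof}
The assumptions imply $s\ge30$. Let $q_{-1}=v$ and $q_0=u$, and write
$\ell_i=f(q_i,q_{i-1})$. If $f(q_i,x)<\ell_i-2$, stop. Otherwise, walk along $Q$
from $q_i$ to $x$, and let $q_{i+1}$ be the last point whose $f$-distance from
$q_i$ is less than $\ell_i-2$. This point is not $x$, and all later points on the
walk are at $f$-distance at least $\ell_i-2$ from $q_i$. By fineness and
\eqref{eq:comp},
\[
\ell_{i+1}\ge\ell_i-3\qquad\text{and}\qquad p(q_{i+1},q_i)\le p(q_i,q_{i-1})+2.
\]
As long as $i\le s/6$, we thus have $\ell_i\ge s/2$, and the points
$q_0,\dots,q_i$ have pairwise $f$-distances at least $s/2$. The packing bound
allows at most $(5T/s)^d\le s/6$ such points. So the process stops at some
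$i<s/6$. Put $b=p(q_i,q_{i-1})\le p(u,v)+s/3$. The stopping condition gives
$p(q_i,x)\le b+2$.

If $f(q_i,x)\le s/4$, then $f(q_i,y)+2<s/2\le\ell_i$. Hence $p(q_i,y)\le b+2$,
and $p(x,y)\le2b+4$. If $f(q_i,x)>s/4$, then $f(x,y)+2<f(x,q_i)$, and hence
$p(x,y)\le b+4$. In both cases $p(x,y)\le2p(u,v)+s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Divide $f$ by $m$, and divide $p$ by $1+m\,\diam_p(Q)/\diam_f(Q)$. The maps
remain compatible. Now $Q$ is fine, $\diam_f(S)\le1$, and
$\diam_p(Q)\le\diam_f(Q)\le n$. We must show that $\diam_p(S)\le\Lambda$.

We maintain a subpath $Q'\supseteq S$ and a number $L\ge1$ such that
$\diam_p(Q')\le LT$, where $T=\diam_f(Q')$. Initially $Q'=Q$ and $L=1$. Let $T_*$
be a sufficiently large constant.

While $T\ge T_*$, put $s=T^{1-1/(3d)}$. Then $s\ge T^{2/3}$ is sufficiently
large, and $(5T/s)^d=5^dT^{1/3}\le s/6$. By Lemmas~\ref{lem:pair}
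and~\ref{lem:hop}, any two points of $Q'$ at $f$-distance at most $s/8$ are at
$p$-distance at most $(2C_1+1)Ls$. Replace $Q'$ by a subpath of it that contains
$S$ and has $f$-diameter in $(s/8-1,s/8]$. The new diameter is at least $s/16$,
so the invariant holds after multiplying $L$ by $16(2C_1+1)$.

Each round multiplies $\log T$ by at most $1-1/(3d)$. There are therefore
$O(1+\log\log n)$ rounds, and the final value of $L$ is polylogarithmic in $n$.
At the end, $\diam_p(S)\le LT_*$.
\end{proof}

\section{$k$-centrum cost: A polynomial lower bound in the plane}

In the plane there can be two routes between an agent and an item: one long edge,
or many short ones. For intermediate $k$, the better choice depends on the scale
of the rest of the instance, which the rankings do not reveal.

\begin{theorem}\label{thm:plane}
For all $1\le k\le n$, every randomized ordinal algorithm for two-sided matching
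in the Euclidean plane has $k$-centrum distortion at least
$\frac1{2\pi}\sqrt{\min\{k,\lfloor n/k\rfloor\}}$.
\end{theorem}
\begin{proof}
Let $m=\min\{k,\lfloor n/k\rfloor\}$ and $\ell=k/\sqrt m\ge1$.

\emph{The gadget.} On a circle of circumference $k+\ell$, let $v_0,\dots,v_k$ be
consecutive points at arc distance $1$. This leaves a gap of arc length $\ell$
between $v_k$ and $v_0$. Put agents at $v_0,\dots,v_{k-1}$ and items at
$v_1,\dots,v_k$. The gadget can be matched by a shift, using $k$ edges of length
at most $1$. It can also be matched directly, using the edge from $v_0$ to $v_k$,
of length at most $\ell$, and $k-1$ edges of length $0$.

Every matching of the gadget has an edge of length at least $2\ell/\pi$, or has
total length at least $2k/\pi$. Indeed, a chord is at least $2/\pi$ times as long
as its shorter arc. If all chords are shorter than $2\ell/\pi$, their shorter
arcs avoid the gap. These arcs have total length at least $k$, which is the sum
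of the item indices minus the sum of the agent indices.

\emph{The instance.} Choose distinct centers $c_0,\dots,c_m$ in general position.
Specifically, the distances from each center to the others are distinct, and no
nonzero vector $v_a-v_b$ is orthogonal to a nonzero vector $c_i-c_j$. For
$1\le i\le m$, place a copy of the gadget at the points $c_i+\varepsilon_iv_a$.
Put the remaining $n-mk$ agents and $n-mk$ items at $c_0$, as one more group.

There is an $\varepsilon>0$ such that all choices of
$\varepsilon_i\in(0,\varepsilon]$ are consistent with the same rankings. To see
this, let an observer in group $i$ compare two points. If both are in group $i$,
the outcome does not depend on the scale. If they are in different groups, it is
determined by the centers. If they are distinct points of a copy $j\ne i$, it is
determined by the sign of $\langle v_a-v_b,c_j-c_i\rangle$. Ties are broken in a
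fixed way. We also take $\varepsilon$ so small that different groups are more
than $\varepsilon\ell$ apart.

Call copy $i$ \emph{long} if the algorithm matches one of its agents outside the
copy, or at distance at least $2\varepsilon_i\ell/\pi$ inside it. This event does
not depend on the scales.

\medskip\noindent
\textbf{Case 1 [some copy is long with probability at most $1/2$].}
Give that copy scale $\varepsilon$, and all other copies scale $\varepsilon/n$.
Matching it directly and shifting in the others costs at most
$\varepsilon\ell+\varepsilon\le2\varepsilon\ell$. Whenever the copy is not long,
its $k$ agents pay at least $2\varepsilon k/\pi$ in total. The distortion is thus
at least $k/(2\pi\ell)=\sqrt m/(2\pi)$.

\medskip\noindent
\textbf{Case 2 [every copy is long with probability more than $1/2$].}
Give every copy scale $\varepsilon$. Shifting in all copies has $k$-centrum cost
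at most $\varepsilon k$. Since $m\le k$, the algorithm's $k$-centrum cost is at
least $2\varepsilon\ell/\pi$ times the number of long copies. Its expectation is
at least $m\varepsilon\ell/\pi$, so the distortion is at least
$m\ell/(\pi k)=\sqrt m/\pi$.
\end{proof}

\section{Conclusion and Future Directions}

In every fixed Euclidean dimension, the agents' rankings suffice to approximate
the egalitarian optimum within a polylogarithmic factor. This fails in doubling
metrics. For the $k$-centrum cost with $k\approx\sqrt n$, it fails already in the
plane.

The main remaining question is whether the egalitarian distortion in $\R^d$ is
bounded by a function of $d$ alone, for all $d$. Our analysis depends on $n$ only
through $\Lambda$, so it would suffice to prove Theorem~\ref{thm:rigid} with a
constant. A second question is whether our guarantee can be achieved in
polynomial time. Deciding whether a profile has a $d$-dimensional Euclidean
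representation is $\exists\R$-complete for every $d\ge2$ \citep{Pet17}, which
suggests that an efficient algorithm should avoid computing embeddings. Finally,
for fixed $d\geq2$ and $k\le\sqrt n$, the optimal $k$-centrum distortion lies
between $\Omega(\sqrt k)$ and $k(\log n)^{O_d(1)}$, and its exact dependence on
$k$ is open.

\end{document}
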